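\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\rm E}}
\newcommand{\D}{{\rm D}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\keywords{weak optimal transport, total variation, non-convex cost, duality gap, purification}
\subjclass[2020]{49Q22, 49N15, 28B20}

\begin{document}
\title[Total variation transport with non-convex costs]{Weak optimal total variation transport problems with non-convex costs and their duality gaps}
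\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much convexity is needed in the Kantorovich duality for weak optimal total variation transport problems. For an arbitrary Borel cost on Polish spaces, the largest duality gap per unit mass, over all marginals, penalties and perturbations by classical costs, equals the defect in a weakened Jensen inequality. This inequality constrains only the part of a plan in which each target point is served by countably many source points. As consequences, we obtain duality for large classes of non-convex and discontinuous costs, and we characterize the constraints under which every cost satisfies duality. For an atomless first marginal, we then prove duality for all costs that are upper semi-continuous in one of the two variables, and we compute the largest gap that a cost can produce between two given measures.
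\end{abstract}
\maketitle

\section{Introduction}

In weak optimal transport, introduced by Gozlan, Roberto, Samson and Tetali \cite{GRST}, the price of moving mass away from a point is a possibly nonlinear function of the law of its destination. A different extension of the Monge--Kantorovich problem replaces the marginal constraints by penalties \cite{LMS,PR}. Chung and Trinh combined the two, with superlinear entropy penalties in \cite{CT1} and with total variation penalties in \cite{CT}. Their duality theorems assume that the cost is convex in the law of the destination. Our aim is to find what can replace this assumption in the total variation case. We begin by recalling the problem.

Let $X,Y$ be Polish spaces. We write $\cM(X)$ for the finite nonnegative Borel measures on $X$ and $\cP(X)$ for the probability measures. A signed measure $\theta$ has variation measure $|\theta|$ and total variation norm $\|\theta\|$, and $\theta(f)$ stands for $\int f\,d\theta$. A plan $\gamma\in\cM(X\times Y)$ has marginals $\gamma_1,\gamma_2$ and a disintegration $(\gamma_x)_{x\in X}$ with respect to $\gamma_1$. By a \emph{cost} we mean any Borel function $C:X\times\cP(Y)\to[0,\infty]$. For $a,b>0$, $\mu\in\cM(X)$ and $\nu\in\cM(Y)$, the primal and dual problems are
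\begin{align}
\E^{a,b}_C(\mu,\nu)&:=\inf_{\gamma}\Big\{a\|\mu-\gamma_1\|+a\|\nu-\gamma_2\|+b\int_XC(x,\gamma_x)\,d\gamma_1(x)\Big\},\label{primal}\\
\D^{a,b}_C(\mu,\nu)&:=\sup_{\varphi,\psi}\big\{\mu(\varphi)+\nu(\psi):\ \varphi(x)+q(\psi)\le b\,C(x,q)\text{ for all }x,q\big\},\label{dual}
\end{align}
where $\varphi:X\to[-a,a]$ and $\psi:Y\to[-a,a]$ are Borel.

After truncating the potentials at $\pm a$, the main theorem of \cite{CT} says that \eqref{primal} equals \eqref{dual}, with continuous potentials, when $X,Y$ are locally compact and $C$ is lower semi-continuous and convex in $q$. We allow Borel potentials because, for noncompact $Y$, that statement needs a correction; see Remark \ref{R-continuous}.

For the problem with exact marginals, duality was proved on Polish spaces by Backhoff-Veraguas, Beiglb\"ock and Pammer \cite{BBP}. Beiglb\"ock, Pammer, Riess and Schrott \cite{BPRS} extended it to measurable costs that are convex and lower semi-continuous in $q$. Without convexity, these papers change the primal problem by letting $x$ choose $q$ at random. For the original non-convex problem, the closest result we know is due to Acciaio, Beiglb\"ock and Pammer \cite[Section 3.2]{ABP}: convexity can be dropped if $\mu$ is atomless and $C$ is jointly continuous with a growth bound. For discontinuous costs, absence of atoms is not enough. It turns out that the relevant atoms are those of the conditional law of the source given the target.

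Call a Borel set $N\subset X\times Y$ \emph{thin} if $\{x:(x,y)\in N\}$ is countable for every $y\in Y$, and put $N_x:=\{y:(x,y)\in N\}$. Call a plan \emph{diffuse} if it vanishes on all thin sets. For a bounded Borel function $c:X\times Y\to[0,\infty)$, let
$$C_c(x,q):=C(x,q)+\int_Yc(x,y)\,dq(y).$$

\begin{definition}\label{D-kappa}
Let $m\in\cM(X)$. The \emph{convexity defect} $\kappa(C,m)\in[0,\infty]$ is the infimum of the numbers $\kappa\ge0$ with the following property. For every thin set $N$, every bounded Borel $c\ge0$ and every Borel map $x\mapsto Q_x\in\cP(\cP(Y))$, with barycenters $p_x:=\int q\,dQ_x(q)$, one has
\begin{equation}\label{jensen}
\lim_{\delta\downarrow0}\ \inf\big\{C_c(x,q):|q-p_x|(N_x)\le\delta\big\}\le\int C_c(x,q)\,dQ_x(q)+\kappa
\end{equation}
for $m$-a.e.\ $x$.
\end{definition}

Thus \eqref{jensen} is Jensen's inequality, except that the barycenter may be replaced by any probability measure that nearly agrees with it on $N_x$. Our main result identifies this defect with the duality gap.

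\begin{thm}\label{T-main}
Let $X,Y$ be Polish spaces and let $C:X\times\cP(Y)\to[0,\infty]$ be Borel.
\begin{enumerate}
\item For all $a,b>0$, $\mu\in\cM(X)$ and $\nu\in\cM(Y)$, the supremum \eqref{dual} is attained and
$$0\le\E^{a,b}_C(\mu,\nu)-\D^{a,b}_C(\mu,\nu)\le b\,\kappa(C,\mu)\,\|\mu\|.$$
\item For every nonzero $m\in\cM(X)$,
$$\kappa(C,m)=\sup\frac{\E^{a,b}_{C_c}(\mu,\nu)-\D^{a,b}_{C_c}(\mu,\nu)}{b\,\|\mu\|},$$
where the supremum runs over $a,b>0$, nonzero $\mu\in\cM(X)$ with $\mu\le m$, $\nu\in\cM(Y)$, and bounded lower semi-continuous $c\ge0$. In particular, duality holds for all these data if and only if $\kappa(C,m)=0$.
\item Suppose that $C$ is lower semi-continuous and that the set $\{(x,q):x\in K,\ b\,C(x,q)\le2a\}$ is compact for each compact $K\subset X$, as is automatic for compact $Y$. Then the value \eqref{dual} is unchanged if $\varphi,\psi$ are required to be continuous.
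\end{enumerate}
\end{thm}

Bounding a duality gap by a measure of non-convexity is an idea of Aubin and Ekeland \cite{AE}, who considered finitely many coupling constraints. Here there are infinitely many, and part (2) shows that the bound is exact for each family $(C_c)_c$.

We turn to consequences. The first one contains the convex case, together with a class of costs that need no convexity and no continuity.

\begin{cor}\label{C-classes}
We have $\kappa(C,\mu)=0$, and hence $\E^{a,b}_C(\mu,\nu)=\D^{a,b}_C(\mu,\nu)$ for all $a,b,\nu$, in each of the following cases.
\begin{enumerate}
\item $C(x,\cdot)$ is convex and lower semi-continuous for every $x$.
\item There is a Borel map $x\mapsto\lambda_x\in\cP(Y)$ such that the plan $d\mu(x)\,d\lambda_x(y)$ is diffuse, and $C(x,q)=\infty$ unless $q\ll\lambda_x$.
\end{enumerate}
The plan in (2) is diffuse if $\mu$ is atomless and $\lambda_x$ does not depend on $x$. It is also diffuse if $X=Y=\R^d$, $\mu$ is absolutely continuous, and $\lambda_x$ is the translate by $x$ of a fixed atomless probability measure.
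\end{cor}

For instance, when $\mu$ is atomless, duality holds for every Borel cost once a positive multiple of the relative entropy of $q$ with respect to a fixed probability measure is added to it. The second consequence describes all constraints that make convexity unnecessary.

\begin{cor}\label{C-domain}
Let $S\subset X\times\cP(Y)$ be Borel and let $m\in\cM(X)$. The following are equivalent.
\begin{enumerate}
\item $\E^{a,b}_C(\mu,\nu)=\D^{a,b}_C(\mu,\nu)$ for every cost $C$ that is infinite outside $S$, all $a,b>0$, all $\mu\le m$ and all $\nu$.
\item The same holds for every lower semi-continuous cost that is infinite outside $S$.
\item For every thin set $N$ and $m$-a.e.\ $x$, all $q$ with $(x,q)\in S$ have the same restriction to $N_x$.
\end{enumerate}
\end{cor}

The second part of the paper concerns a fixed atomless $\mu$. We show that duality holds whenever $C$ is upper semi-continuous in $x$ alone or in $q$ alone (Theorem \ref{T-usc}). So the penalized problem needs neither the joint continuity nor the growth bound of \cite{ABP}. We also prove that
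$$\max_C\big(\E^{a,b}_C(\mu,\nu)-\D^{a,b}_C(\mu,\nu)\big)=2a\min\{\|\mu\|,\|\nu^{\rm c}\|\},$$
where $\nu^{\rm c}$ is the atomless part of $\nu$ (Theorem \ref{T-worst}).

Our proofs draw on several earlier ideas. Randomized plans come from \cite{BBP}, and we obtain duality for them by Kellerer's capacitability method \cite{Kel}; see also \cite{BLS}. The main task is to decide when the randomization can be removed. Lemma \ref{L-step} is a version of the approximate purification theorem of Aumann, Katznelson, Radner, Rosenthal and Weiss \cite{AKRRW} for finitely many actions. Hosoya and Yu \cite{HY} extended that theorem to compact action sets and payoffs continuous in the action. We iterate it to reach Borel data and approximation in total variation. The splitting of a plan into thin and diffuse parts, and the localization in Lemma \ref{L-local}, are modelled on Kalton's analysis of operators on $L^1$ \cite{Kal}.

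Section 2 collects notation and standard tools. Section 3 contains the proofs of Theorem \ref{T-main} and of its corollaries. Section 4 treats atomless first marginals, and ends with an example showing that Corollary \ref{C-classes} (2) fails for exact marginals.

\section{Preliminaries}

All spaces are nonempty and Polish. Spaces of measures carry the topology of weak convergence against bounded continuous functions. Since
\begin{equation}\label{tv}
\|\theta\|=\sup\{\theta(\varphi):\varphi\text{ continuous},\ |\varphi|\le1\},
\end{equation}
the total variation norm is lower semi-continuous. If $z\mapsto k_z\in\cM(Y)$ is a bounded Borel kernel and $P\in\cM(Z)$, we write $P\otimes k$ for the measure $dP(z)\,dk_z(y)$ and $Pk:=\int k_z\,dP(z)$ for its second marginal.

For a Borel set $N\subset X\times Y$, the map $(x,q)\mapsto q|_{N_x}$ is Borel by the monotone class theorem. Hence $(x,q,p)\mapsto|q-p|(N_x)$ is Borel. For bounded kernels $k,k'$ on $X$ we have the standard identity
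$$|\mu\otimes k-\mu\otimes k'|(N)=\int_X|k_x-k'_x|(N_x)\,d\mu(x).$$

We will use the following three theorems.

\begin{thm}[Choquet, {\cite[30.1 and 30.13]{Kec}}]\label{T-choquet}
Let $\Gamma$ be a nonnegative, finite, monotone function on the subsets of a Polish space. Suppose that $\Gamma(S_n)\to\Gamma(S)$ whenever $S_n\uparrow S$, and that $\Gamma(K)=\inf\{\Gamma(U):U\supset K\text{ open}\}$ for compact $K$. Then $\Gamma(S)=\sup\{\Gamma(K):K\subset S\text{ compact}\}$ for every Borel set $S$.
\end{thm}

\begin{thm}[Measurable selection, {\cite[18.1 and 21.10]{Kec}}]\label{T-select}
Let $S\subset X\times Z$ be Borel and $m\in\cM(X)$. The projection of $S$ on $X$ is $m$-measurable, and there is a Borel map $T:X\to Z$ with $(x,T(x))\in S$ for $m$-a.e.\ $x$ in this projection.
\end{thm}

\begin{thm}[Lagrange multipliers, {\cite[Section 8.3]{Lue}}]\label{T-lagrange}
Let $V$ be a convex set, $K$ a compact metric space, and let $F:V\to\R$ and $G:V\to C(K)$ be affine. Suppose that $G(v_0)>0$ on $K$ for some $v_0\in V$, and that $s:=\sup\{F(v):G(v)\ge0\}$ is finite. Then there is $\Pi\in\cM(K)$ such that $s=\sup_{v\in V}\{F(v)+\Pi(G(v))\}$.
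\end{thm}

We also use Lusin's theorem and two facts about Borel maps. An injective Borel map on a Borel set is a Borel isomorphism onto its image, which is Borel \cite[15.2]{Kec}. Any two atomless probability measures on Polish spaces correspond under a Borel isomorphism \cite[17.41]{Kec}.

Fix finite Borel partitions $\cA_1,\cA_2,\dots$ of $X$, each refining the previous one, which together separate points. Let $A_n(x)$ be the cell of $\cA_n$ containing $x$. For a plan $\gamma$, let $(\gamma^y)_{y\in Y}$ be a disintegration with respect to $\gamma_2$, and set
$$N(\gamma):=\{(x,y):\gamma^y(\{x\})>0\}.$$
This set is Borel, because $\gamma^y(\{x\})=\lim_n\gamma^y(A_n(x))$, and it is thin. A countable set containing no atom of $\gamma^y$ is $\gamma^y$-null, so
\begin{equation}\label{maxthin}
\gamma(N\setminus N(\gamma))=0\quad\text{for every thin set }N.
\end{equation}
Thus the restriction of $\gamma$ to the complement of $N(\gamma)$ is diffuse, and $\gamma$ itself is diffuse if and only if $\gamma^y$ is atomless for $\gamma_2$-a.e.\ $y$. In particular, a plan is diffuse if it is absolutely continuous with respect to a product measure whose first factor is atomless.

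\section{Weak optimal total variation transport problems with non-convex costs}

Since $\E^{a,b}_C=b\,\E^{a/b,1}_C$ and $\D^{a,b}_C=b\,\D^{a/b,1}_C$, we take $b=1$ from now on and omit the superscripts.

A \emph{randomized plan} is a measure $P\in\cM(X\times\cP(Y))$. Let $P_1$ be its first marginal and $(P_x)$ its disintegration. It induces the plan $\widehat P:=\int\delta_x\otimes q\,dP(x,q)$, and we define
$$\cR(P):=a\|\mu-P_1\|+a\|\nu-\widehat P_2\|+P(C).$$
Ordinary plans $\gamma$ correspond to the randomized plans carried by the graph of a Borel map, namely $x\mapsto\gamma_x$. For these we write $\cR(\gamma)$, so that $\E_C(\mu,\nu)=\inf_\gamma\cR(\gamma)$.

The first lemma will be applied with two different spaces $W$.

\begin{lem}\label{L-abstract}
Let $\Omega,W$ be Polish spaces and let $k:\Omega\to\cM(W)$ be continuous, with $1\le\|k_\omega\|\le2$. Let $f:\Omega\to[0,\infty]$ be Borel, $\sigma\in\cM(W)$ and $a>0$. Then
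$$\inf_{P\in\cM(\Omega)}\big\{P(f)+a\|\sigma-Pk\|\big\}=\max\big\{\sigma(\chi):k_\omega(\chi)\le f(\omega)\text{ for all }\omega\big\},$$
where $\chi:W\to[-a,a]$ is Borel. If $S_f:=\{(\omega,t):f(\omega)\le t\le2a\}$ is compact, the supremum over continuous $\chi$ has the same value.
\end{lem}

\begin{proof}
The inequality $\ge$ follows from
\begin{equation}\label{weak}
\sigma(\chi)\le\int k_\omega(\chi)\,dP(\omega)+a\|\sigma-Pk\|.
\end{equation}
For an arbitrary set $S\subset\Omega\times[0,2a]$, call a Borel function $\chi:W\to[-a,a]$ \emph{$S$-admissible} if $k_\omega(\chi)\le t$ for all $(\omega,t)\in S$. Let $d(S)\in[0,a\|\sigma\|]$ be the supremum of $\sigma(\chi)$ over such $\chi$. As $k_\omega(\chi)\le2a$ always holds, the value on the right-hand side of the lemma is $d(S_f)$. We check the hypotheses of Theorem \ref{T-choquet} for the monotone function $\Gamma:=a\|\sigma\|-d$.

Let $S_n\uparrow S$, and choose $S_n$-admissible $\chi_n$ with $\sigma(\chi_n)\ge d(S_n)-1/n$. By weak compactness in $L^2(\sigma)$ and Mazur's lemma, there are finite convex combinations $\chi'_n$ of $\chi_n,\chi_{n+1},\dots$ that converge $\sigma$-a.e. Each $\chi_n'$ is $S_n$-admissible. Define $\chi:=\liminf_n\chi'_n$ everywhere. Fatou's lemma for each $k_\omega$ shows that $\chi$ is $S$-admissible, and $\sigma(\chi)\ge\lim_nd(S_n)$. Hence $d(S_n)\downarrow d(S)$. Taking $S_n=S$ shows also that $d(S)$ is attained.

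Next let $K\subset\Omega\times[0,2a]$ be compact, and let $d_c(K)\le d(K)$ be the supremum over continuous $K$-admissible functions. Apply Theorem \ref{T-lagrange} to the set of continuous $\chi:W\to[-a,a]$, with $G(\chi)(\omega,t)=t-k_\omega(\chi)$ and $v_0\equiv-a$. By \eqref{tv} we obtain $\Pi\in\cM(K)$, with marginal $P$ on $\Omega$, such that
\begin{equation}\label{compactdual}
d_c(K)=\int t\,d\Pi+a\|\sigma-Pk\|.
\end{equation}
(For empty $K$ take $\Pi=0$.) By \eqref{weak}, the right-hand side is at least $d(K)$. So $d_c(K)=d(K)$, which proves the last assertion of the lemma. If $\chi$ is continuous and $K$-admissible and $0<s<1$, then $\chi_s:=(1-s)\chi-sa$ is admissible for the open set $\{(\omega,t):k_\omega(\chi_s)<t\}$, which contains $K$. Letting $s\to0$ gives $d(K)=\sup\{d(U):U\supset K\text{ open}\}$.

Theorem \ref{T-choquet} now yields $d(S_f)=\inf\{d(K):K\subset S_f\text{ compact}\}$. For such $K$, the right-hand side of \eqref{compactdual} is at least $P(f)+a\|\sigma-Pk\|$. This proves the inequality $\le$.
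\end{proof}

\begin{lem}\label{L-relaxed}
The supremum \eqref{dual} is attained, and
$$\D_C(\mu,\nu)=\inf_P\cR(P)\le\inf_\gamma\cR(\gamma)=\E_C(\mu,\nu)\le a(\|\mu\|+\|\nu\|).$$
In both infima we may require the first marginal to be at most $\mu$.
\end{lem}

\begin{proof}
Apply Lemma \ref{L-abstract} with $\Omega=X\times\cP(Y)$, $W$ the disjoint union of $X$ and $Y$, $k_{x,q}=\delta_x+q$, $\sigma=\mu+\nu$ and $f=C$. The upper bound comes from $\gamma=0$.

Given $P$, let $g:X\to[0,1]$ be a density of $P_1\wedge\mu$ with respect to $P_1$. Replacing $P$ by $g(x)P$ removes a mass $t\ge0$. It lowers $\|\mu-P_1\|$ by $t$, raises $\|\nu-\widehat P_2\|$ by at most $t$, and does not raise $P(C)$. If $P$ is carried by a graph, so is $g(x)P$.
\end{proof}

In the next two lemmas, $Z$ is a Polish space, $f:X\times Z\to[0,\infty]$ is Borel, and $k:X\times Z\to\cM(Y)$ is Borel with $\|k_{x,z}\|\le1$. We say that $P\in\cM(X\times Z)$ is \emph{$k$-diffuse} if the marginal of $P\otimes k$ on $X\times Y$ is diffuse. This property passes to every finite measure $P'\ll P$.

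\begin{lem}\label{L-step}
Let $P$ be $k$-diffuse with $P(f)<\infty$. Let $B_1,\dots,B_l$ be a Borel partition of $Z$ and let $\eps>0$. Then there is $P'\ll P$ with $P'_1=P_1$ such that almost every $P'_x$ is carried by a single $B_j$, and
$$P'(f)\le P(f)+\eps,\qquad\|P'k-Pk\|\le\eps.$$
\end{lem}

\begin{proof}
Put $r_j(x):=P_x(B_j)$, and divide $(0,1]$ into consecutive half-open intervals $I_j(x)$ of lengths $r_j(x)$. For $z\in B_j$, set $r(x,z):=r_j(x)$ and
$$w(x,z,u):=\begin{cases}1/r_j(x)&\text{if }u\in I_j(x),\\0&\text{otherwise.}\end{cases}$$
Then $\int w(x,z,u)\,dP_x(z)=1$ for all $x,u$. On the set $\{r>0\}$, which carries $P$, we have $\int_0^1w\,du=1$ and $\int_0^1w^2\,du=1/r$.

Let $(U_A)_{A\in\cA_n}$ be independent random variables, uniform on $(0,1]$. Define
$$w_n(x,z):=w(x,z,U_{A_n(x)}),\qquad P^n:=w_nP.$$
Every realization of $P^n$ has first marginal $P_1$ and conditional laws carried by single sets $B_j$. Moreover $\mathbb E\,P^n(f)=P(f)$. We claim that
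\begin{equation}\label{claim}
\mathbb E\,\|P^nk-Pk\|\to0\quad\text{as }n\to\infty.
\end{equation}

Disintegrate $P\otimes k$ with respect to $\tau:=Pk$ into probability measures $\Lambda^y$ on $X\times Z$. Their first marginals $\pi^y$ are atomless for $\tau$-a.e.\ $y$, and
$$\|P^nk-Pk\|=\int_Y\Big|\int(w_n-1)\,d\Lambda^y\Big|\,d\tau(y).$$
Fix $\delta>0$. The set $\{r<\delta\}$ contributes at most $2P(r<\delta)\le2l\delta\|P\|$ to the expectation. For fixed $y$, the inner integral over $\{r\ge\delta\}$ is a sum, over $A\in\cA_n$, of independent centered random variables. Applying the Cauchy--Schwarz inequality to each of them gives
$$\mathbb E\Big(\int_{\{r\ge\delta\}}(w_n-1)\,d\Lambda^y\Big)^2\le\frac1\delta\sum_{A\in\cA_n}\pi^y(A)^2=\frac1\delta\int\pi^y(A_n(x))\,d\pi^y(x).$$
This is at most $1/\delta$, and it tends to $0$ when $\pi^y$ is atomless. By dominated convergence the upper limit in \eqref{claim} is at most $2l\delta\|P\|$, and the claim follows.

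Put $L:=(P(f)+\eps)/\eps$. For large $n$, the expectation of $P^n(f)+L\|P^nk-Pk\|$ is less than $P(f)+\eps$. Any realization below this bound is a suitable $P'$.
\end{proof}

\begin{lem}\label{L-pure}
Let $P$ be $k$-diffuse with $P(f)<\infty$, and let $\eps>0$. Then there is a Borel map $T:X\to Z$ such that
$$\int f(x,T(x))\,dP_1(x)\le P(f)+\eps,\qquad\Big\|\int k_{x,T(x)}\,dP_1(x)-Pk\Big\|\le\eps.$$
\end{lem}

\begin{proof}
Assume first that $P$ is carried by a compact set $K$ such that $f|_K$ is finite and continuous and $k|_K$ is continuous. For each $n$, choose a finite Borel partition of $Z$ whose cells meet the projection of $K$ in sets of diameter at most $1/n$. Starting from $P^0=P$, let $P^n\ll P^{n-1}$ be given by Lemma \ref{L-step} for the $n$-th partition and the error $2^{-n}\eps$. Then
\begin{equation}\label{iterate}
P^n_1=P_1,\qquad P^n(f)\le P(f)+\eps,\qquad\|P^nk-Pk\|\le\eps.
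\end{equation}
For $x$ in a Borel set of full $P_1$-measure, we have $P^n_x\ll P^{n-1}_x$ for all $n$, and the supports of the $P^n_x$ are decreasing nonempty compact subsets of $K_x$ with diameters tending to $0$. Let $T(x)$ be their common point, and let $T$ be constant on the remaining null set. Then $P^n_x\to\delta_{T(x)}$ on the set of full measure, so $T$ is Borel. Continuity on $K$ and bounded convergence give
$$P^n(f)\to\int f(x,T(x))\,dP_1,\qquad P^nk\to\int k_{x,T(x)}\,dP_1\quad\text{weakly}.$$
By \eqref{tv}, both estimates in \eqref{iterate} pass to the limit.

In the general case, let $0<\eta<1$. By Lusin's theorem there is a compact set $K$ with these continuity properties whose complement has $P$-measure at most $\eta^2$. Put $s(x):=P_x(K_x)$ and $G:=\{s\ge1-\eta\}$, so that $P_1(X\setminus G)\le\eta$. The measure $P':=s(x)^{-1}P|_{K\cap(G\times Z)}$ satisfies
$$P'_1=P_1|_G,\qquad P'\le P/(1-\eta),\qquad\|P-P'\|\le\eta+2\eta^2\le3\eta.$$
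On $G$, define $T$ by applying the first case to $P'$ with error $\eta$. Outside $G$, use Theorem \ref{T-select} to choose $T$ with $f(x,T(x))\le\int f(x,z)\,dP_x(z)$ a.e. Then
$$\int f(x,T(x))\,dP_1\le\frac{P(f)}{1-\eta}+\eta+\int_{(X\setminus G)\times Z}f\,dP,$$
and the error in total variation is at most $5\eta$. Since $f$ is $P$-integrable, a small $\eta$ gives the result.
\end{proof}

The last lemma goes in the opposite direction. After localizing in $X$, a change of a plan on a thin set can be detected from the second marginal.

\begin{lem}\label{L-local}
Let $\gamma$ be a nonzero plan, $N$ a thin set and $0<\delta<1$. There are Borel sets $A\subset X$ and $H\subset A\times Y$, with $\gamma_1(A)>0$ and $\gamma(H)\le\delta\gamma_1(A)$, such that
$$|\theta|(N)\le\|\theta_2\|+2|\theta|(H)$$
for every finite signed measure $\theta$ carried by $A\times Y$.
\end{lem}

\begin{proof}
The Borel sets
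$$G_n:=\{(x,y):\gamma^y(\{x\})>(1-\delta/2)\,\gamma^y(A_n(x))\}$$
increase to $N(\gamma)$. By \eqref{maxthin}, $\gamma(N\setminus G_n)<\frac\delta2\|\gamma\|$ for some $n$. Hence some cell $A\in\cA_n$ satisfies
$$\gamma\big((N\setminus G_n)\cap(A\times Y)\big)<\tfrac\delta2\gamma_1(A).$$
Let $G:=G_n\cap(A\times Y)$. Since $1-\delta/2>1/2$, the projection of $G$ to $Y$ is injective. It is therefore a Borel isomorphism onto a Borel set $B$. By the definition of $G_n$,
$$\gamma((A\times B)\setminus G)\le\tfrac\delta2\int_B\gamma^y(A)\,d\gamma_2(y)\le\tfrac\delta2\gamma_1(A).$$
Thus $H:=\big[(A\times B)\cup(N\cap(A\times Y))\big]\setminus G$ has $\gamma(H)\le\delta\gamma_1(A)$.

If $\theta$ is carried by $A\times Y$, then $\theta_2|_B=(\theta|_G)_2+(\theta|_{(A\times B)\setminus G})_2$. By injectivity of the projection,
$$|\theta|(G)=\|(\theta|_G)_2\|\le\|\theta_2\|+|\theta|(H).$$
It remains to note that $|\theta|(N)\le|\theta|(G)+|\theta|(H)$.
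\end{proof}

\begin{proof}[Proof of Theorem \ref{T-main}]
For nonnegative functions $u,v$ and numbers $L,\delta>0$ we have
$$\min\Big\{\inf_{\{v\le\delta\}}u,\ L\delta\Big\}\le\inf(u+Lv)\le\inf_{\{v\le\delta\}}u+L\delta.$$
Hence the left-hand side of \eqref{jensen} equals
\begin{equation}\label{penal}
\sup_{L>0}\ \inf_{q\in\cP(Y)}\big\{C_c(x,q)+L|q-p_x|(N_x)\big\}.
\end{equation}

(1) By Lemma \ref{L-relaxed}, only the upper bound needs proof, and we may assume $\kappa(C,\mu)<\infty$. Fix a real number $\kappa>\kappa(C,\mu)$ and $\eps>0$. Choose a randomized plan $P$ with $P_1\le\mu$ and $\cR(P)\le\D_C(\mu,\nu)+\eps$. Put
$$p_x:=\int q\,dP_x(q),\qquad\gamma:=\widehat P=P_1\otimes p,\qquad N:=N(\gamma),$$
and $f(x,q):=C(x,q)+a|q-p_x|(N_x)$.

We first control the randomization on $N$. Apply Lemma \ref{L-abstract} to $f$ with $W=X\times Y$, $k_{x,q}=\delta_x\otimes q$, $\sigma=\gamma$, and $5a$ in place of $a$. Let $\chi:X\times Y\to[-5a,5a]$ be a maximizer and set $c:=5a-\chi\ge0$. The constraint on $\chi$ reads
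$$C_c(x,q)+a|q-p_x|(N_x)\ge5a\quad\text{for all }x,q.$$
By \eqref{jensen} with $Q_x=P_x$ and by \eqref{penal}, we get $5a\le\int C_c(x,q)\,dP_x(q)+\kappa$ for $\mu$-a.e.\ $x$. That is,
$$\int\chi(x,y)\,dp_x(y)\le\int C(x,q)\,dP_x(q)+\kappa.$$
Integration against $P_1$ gives $\gamma(\chi)\le P(C)+\kappa\|\mu\|$. So Lemma \ref{L-abstract} provides a randomized plan $P'$ such that, with $\gamma':=\widehat{P'}$ and $\Delta:=\|\gamma-\gamma'\|$,
\begin{equation}\label{first}
P'(f)+5a\Delta\le P(C)+\kappa\|\mu\|+\eps.
\end{equation}

We now remove the randomization. Let $N':=N\cup N(\gamma')$, let $O$ be its complement, and put $\widetilde\gamma:=P'_1\otimes p$. Then $\|\widetilde\gamma-\gamma\|=\|P_1'-P_1\|\le\Delta$, and $\gamma(N'\setminus N)=0$ by \eqref{maxthin}. Therefore $f'(x,q):=C(x,q)+a|q-p_x|(N'_x)$ satisfies
\begin{equation}\label{second}
P'(f')\le P'(f)+a(\gamma'+\widetilde\gamma)(N'\setminus N)\le P'(f)+2a\Delta.
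\end{equation}
The plan $\gamma'|_O$ is diffuse. So Lemma \ref{L-pure} applies to $P'$, with $Z=\cP(Y)$, the function $f'$ and the kernel $(x,q)\mapsto q|_{O_x}$. It gives a plan $\beta=P'_1\otimes T$ with
\begin{equation}\label{third}
\begin{gathered}
\int C(x,\beta_x)\,d\beta_1+a|\beta-\widetilde\gamma|(N')\le P'(f')+\eps,\\
\|(\beta|_O)_2-(\gamma'|_O)_2\|\le\eps.
\end{gathered}
\end{equation}
Comparing $\beta$ with $\widetilde\gamma$ on $N'$ and with $\gamma'$ on $O$, we find
$$\|\beta_1-\gamma_1\|\le\Delta,\qquad\|\beta_2-\gamma_2\|\le|\beta-\widetilde\gamma|(N')+2\Delta+\eps.$$
Together with \eqref{third}, \eqref{second} and \eqref{first}, this yields
\begin{align*}
\cR(\beta)&\le a\|\mu-\gamma_1\|+a\|\nu-\gamma_2\|+P'(f')+3a\Delta+(1+a)\eps\\
&\le\cR(P)+\kappa\|\mu\|+(2+a)\eps.
\end{align*}
Letting $\eps\downarrow0$ and $\kappa\downarrow\kappa(C,\mu)$ proves (1).

(2) Since $(C_c)_{c'}=C_{c+c'}$, we have $\kappa(C_c,\mu)\le\kappa(C,m)$ whenever $\mu\le m$. By (1), the supremum lies between $0$ and $\kappa(C,m)$.

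For the converse, let $0\le\eta<\kappa(C,m)$. Choose $N,c,(Q_x)$ for which \eqref{jensen}, with $\eta$ in place of $\kappa$, does not hold $m$-a.e. Put $e(x):=\int C_c(x,q)\,dQ_x(q)$. For $L\in\N$, consider the set of $x$ such that
\begin{equation}\label{bad}
e(x)+\eta\le L\quad\text{and}\quad e(x)+\eta\le C_c(x,q)+L|q-p_x|(N_x)\text{ for all }q.
\end{equation}
These sets are $m$-measurable by Theorem \ref{T-select}. By \eqref{penal}, they cover the set where \eqref{jensen} fails. So for some $L\ge1$, \eqref{bad} holds on a Borel set $A_0$ with $m(A_0)>0$.

Fix $0<\delta<1$, and let $A,H$ be given by Lemma \ref{L-local} for the plan $m|_{A_0}\otimes p$. Set
$$\mu:=m|_{A_0\cap A},\qquad\alpha:=\mu\otimes p,\qquad\nu:=\alpha_2,\qquad a:=2L.$$
Then $\mu\ne0$ and $\alpha(H)\le\delta\|\mu\|$. By outer regularity of $\alpha$, there is a bounded lower semi-continuous function $c'\ge c+2L\mathbf 1_H$ with $\alpha(c'-c)\le(2L+1)\delta\|\mu\|$. Using the randomized plan $\mu\otimes Q$ in Lemma \ref{L-relaxed}, we get
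\begin{equation}\label{Dupper}
\D_{C_{c'}}(\mu,\nu)\le\mu(e)+(2L+1)\delta\|\mu\|.
\end{equation}

To bound $\E_{C_{c'}}(\mu,\nu)$ from below, it suffices to consider plans $\beta$ with $\beta_1=s\mu$ and $0\le s\le1$. Apply the inequality of Lemma \ref{L-local} to $\theta=\beta-\alpha$. Since $s\beta_x-p_x=s(\beta_x-p_x)-(1-s)p_x$, we obtain
\begin{align*}
\|\nu-\beta_2\|+2\beta(H)&\ge|\theta|(N)-2\alpha(H)\\
&\ge\int s\,|\beta_x-p_x|(N_x)\,d\mu-\int(1-s)\,d\mu-2\delta\|\mu\|.
\end{align*}
Consequently, for the cost $C_{c'}$,
\begin{align*}
\cR(\beta)&\ge2L\int(1-s)\,d\mu+L\big(\|\nu-\beta_2\|+2\beta(H)\big)+\int s\,C_c(x,\beta_x)\,d\mu\\
&\ge\int\Big[(1-s)L+s\big(C_c(x,\beta_x)+L|\beta_x-p_x|(N_x)\big)\Big]d\mu-2L\delta\|\mu\|\\
&\ge\mu(e)+(\eta-2L\delta)\|\mu\|,
\end{align*}
where the last step uses both parts of \eqref{bad}. With \eqref{Dupper}, the gap is at least $(\eta-(4L+1)\delta)\|\mu\|$. As $L$ does not depend on $\delta$, we may let $\delta\downarrow0$ and then $\eta\uparrow\kappa(C,m)$.

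(3) Let $\eps>0$, and choose a nonempty compact $K\subset X$ with $\mu(X\setminus K)\le\eps$. Apply Lemma \ref{L-abstract} as in Lemma \ref{L-relaxed}, but with $\Omega=K\times\cP(Y)$. The set $S_f$ is now compact, and dropping constraints does not lower the dual value. We obtain continuous $\varphi,\psi$ with values in $[-a,a]$ that satisfy the constraint of \eqref{dual} for $x\in K$, and
$$\mu(\varphi)+\nu(\psi)\ge\D_C(\mu,\nu)-\eps.$$
Let $h(x):=\min\{a,\inf_q[C(x,q)-q(\psi)]\}$. Then $-a\le h\le a$ on $X$, and $h\ge\varphi$ on $K$.

The function $h$ is lower semi-continuous. Indeed, suppose $x_n\to x$ and $h(x_n)<t<a$. Choose $q_n$ with $C(x_n,q_n)-q_n(\psi)<t$. Then $C(x_n,q_n)\le2a$, so a subsequence of $(q_n)$ converges, and $h(x)\le t$. Hence there are continuous $h_n:X\to[-a,a]$ increasing to $h$. The pairs $(h_n,\psi)$ satisfy the constraint of \eqref{dual} everywhere, and their values tend to $\mu(h)+\nu(\psi)\ge\D_C(\mu,\nu)-(1+2a)\eps$.
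\end{proof}

\begin{proof}[Proof of Corollary \ref{C-classes}]
(1) By the Hahn--Banach theorem, $C(x,\cdot)$ is a supremum of functions $q\mapsto q(\psi)$ with $\psi$ bounded and continuous. So it satisfies Jensen's inequality, as does $C_c(x,\cdot)$. Take $q=p_x$ in \eqref{jensen}.

(2) If $N$ is thin, then $\lambda_x(N_x)=0$ for $\mu$-a.e.\ $x$. Fix such an $x$ for which the integral in \eqref{jensen} is finite. Then $q(N_x)=0$ for $Q_x$-a.e.\ $q$, and so $p_x(N_x)=0$. Thus $Q_x$-a.e.\ $q$ competes in the infimum, and \eqref{jensen} holds with $\kappa=0$.

The first example of a diffuse plan was noted in Section 2. For the second, let $\lambda_x$ be the translate of an atomless $\rho$ and let $N$ be thin. By Fubini's theorem,
\[\int_{\R^d}\lambda_x(N_x)\,dx=\int_{\R^d}\rho(\{z:(y-z,y)\in N\})\,dy=0.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-domain}]
Assume (3), and let $C$ be infinite outside $S$. For $m$-a.e.\ $x$ at which the integral in \eqref{jensen} is finite, $Q_x$-a.e.\ $q$ has the same restriction to $N_x$. This restriction must be that of $p_x$. As above, $\kappa(C,m)=0$, and (1) follows from Theorem \ref{T-main}. Clearly (1) implies (2).

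Suppose that (3) fails for a thin set $N$. Apply Theorem \ref{T-select} and Lusin's theorem to
$$\{(x,q,q'):(x,q)\in S,\ (x,q')\in S,\ |q-q'|(N_x)>0\}.$$
We get a compact set $K$ with $m(K)>0$ and a continuous selection $x\mapsto(q_x,q'_x)$ on $K$. Let $C$ be $0$ on the graphs of $q$ and $q'$ over $K$, and $\infty$ elsewhere. This cost is lower semi-continuous. For $x\in K$, $c=0$ and $Q_x=\frac12(\delta_{q_x}+\delta_{q_x'})$, the left-hand side of \eqref{jensen} is infinite and the integral is $0$. So $\kappa(C,m)=\infty$. By Theorem \ref{T-main} (2), duality fails for some lower semi-continuous cost $C_c$, and this cost is infinite outside $S$.
\end{proof}

The defect can also be computed in cases where it is positive and finite.

\begin{example}
Let $X=Y=[0,1]$ and let $m$ be Lebesgue measure. Take a continuous function $h:[0,1]\to[0,\infty)$, with convex envelope $\check h$, and any bounded cost $C^0$. Each point keeps part of its mass and spreads the rest:
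$$C(x,q):=h(t)+t\,C^0(x,\rho)\quad\text{if }q=(1-t)\delta_x+t\rho,\ t\in[0,1],\ \rho\in\cP(Y),\ \rho\ll m,$$
and $C(x,q):=\infty$ otherwise. Then, whatever $C^0$ is,
$$\kappa(C,m)=\max_{[0,1]}(h-\check h).$$
To see this, note that $m(N_x)=0$ for a.e.\ $x$ when $N$ is thin. Suppose that the integral in \eqref{jensen} is finite. Let $\bar t$ be the mean of $t$ under $Q_x$, and put
$$\ell:=(1-\bar t)\,c(x,x)+\bar t\inf_{\rho\ll m}C^0_c(x,\rho).$$
The integral is at least $\check h(\bar t)+\ell$. Every measure $(1-\bar t)\delta_x+\bar t\rho$ with $\rho\ll m$ agrees with $p_x$ on $N_x$, so the left-hand side of \eqref{jensen} is at most $h(\bar t)+\ell$. This gives the inequality $\le$.

If $N$ is the diagonal, the left-hand side equals $h(\bar t)+\ell$. For any prescribed $\bar t$, the integral can be brought within $\eps$ of $\check h(\bar t)+\ell$ for a.e.\ $x$: select an $\eps$-optimal $\rho_x$ by Theorem \ref{T-select}, and mix two values of $t$ that realize $\check h(\bar t)$. This gives the inequality $\ge$.
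\end{example}

\begin{remark}\label{R-continuous}
The compactness assumption in Theorem \ref{T-main} (3) cannot simply be omitted, even for convex costs on locally compact spaces. Let $X=\{x_0\}$, $Y=\{0\}\cup\{1/n,n:n\ge2\}\subset\R$, $\mu=\delta_{x_0}$ and $\nu=\delta_0$. Let $C(x_0,\cdot)$ be $0$ on the closed convex set
$$\{q:\ q(Y\cap[0,1])=1/2,\ q(\{1/n\})=q(\{n\})\text{ for all }n\ge2\},$$
and $\infty$ elsewhere. Every $q$ in this set has $q(\{0\})=0$, so
$$\E_C(\mu,\nu)=\inf_{s\ge0}\{a|1-s|+a(1+s)\}=2a.$$
If $\psi$ is continuous, testing the constraint with $q=\frac12(\delta_{1/n}+\delta_n)$ gives $\varphi(x_0)+\frac12\psi(0)\le a/2$. Hence $\varphi(x_0)+\psi(0)\le a$. Thus \cite[Theorem 1.1]{CT} does not hold as stated in the cited version. Its proof reduces to plans with $\gamma_2\le\nu$, and this reduction changes the conditional laws $\gamma_x$. For compact $Y$, its statement follows from Corollary \ref{C-classes} (1) and Theorem \ref{T-main} (3).
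\end{remark}

\section{Problems with an atomless first marginal}

In this section $\mu\in\cM(X)$ is atomless and $\nu\in\cM(Y)$ is arbitrary. Theorem \ref{T-main} (2) concerns the whole family $(C_c)_c$. A single cost can satisfy duality although its defect is positive, and some regularity in one variable is enough for this.

\begin{thm}\label{T-usc}
Let $C$ be a cost. Suppose that $C(x,\cdot)$ is upper semi-continuous for every $x$, or that $C(\cdot,q)$ is upper semi-continuous for every $q$. Then $\E^{a,b}_C(\mu,\nu)=\D^{a,b}_C(\mu,\nu)$ for all $a,b>0$.
\end{thm}

\begin{proof}
Lemma \ref{L-pure}, with $k_{x,q}=q$ and $f=C$, shows that $\E_C(\mu,\nu)\le\cR(P')$ whenever $\widehat{P'}$ is diffuse. Fix $\eps>0$ and a randomized plan $P$ with $P_1\le\mu$ and $P(C)<\infty$, and put $\tau:=\widehat P_2$. By Lemma \ref{L-relaxed}, it suffices to find randomized plans $P^n$ and numbers $t_n\to0$ with
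\begin{equation}\label{block}
\widehat{P^n}\ll P_1\otimes\tau,\qquad\cR(P^n)\le\cR(P)+\eps\|\mu\|+2at_n.
\end{equation}
We use the usual block approximation in the regular variable.

In the first case, partition $Y$ into countably many nonempty Borel sets $B$ of diameter at most $1/n$. Let $\tau_B:=\tau|_B/\tau(B)$ if $\tau(B)>0$, and let $\tau_B$ be any probability measure on $B$ otherwise. Put $\Theta_nq:=\sum_Bq(B)\tau_B$. Then $\Theta_nq\to q$ for every $q$. Moreover $\int\Theta_nq\,dP=\tau$, and $\Theta_nq\ll\tau$ holds $P$-a.e. By upper semi-continuity, the set $\{C(x,\Theta_nq)>C(x,q)+\eps\}$ has $P$-measure $t_n\to0$. Remove this set from $P$, and let $P^n$ be the image of the rest under $(x,q)\mapsto(x,\Theta_nq)$. Then \eqref{block} holds.

In the second case, partition $X$ into countably many Borel sets $B$ of diameter at most $1/n$, and discard those with $P_1(B)=0$. Define a measure in the variables $(x,q,x')$ by
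$$\Pi^n:=\sum_BP|_{B\times\cP(Y)}\otimes\frac{P_1|_B}{P_1(B)}.$$
Its $(x',q)$-marginal induces the plan $\sum_BP_1(B)^{-1}P_1|_B\otimes\widehat P(B\times\cdot)$. This plan has marginals $P_1,\tau$ and is absolutely continuous with respect to $P_1\otimes\tau$. By upper semi-continuity and dominated convergence, the set $\{C(x',q)>C(x,q)+\eps\}$ has $\Pi^n$-measure $t_n\to0$. Remove this set, and let $P^n$ be the $(x',q)$-marginal of the rest. Again \eqref{block} holds.
\end{proof}

Without any regularity, the largest possible gap depends only on two masses.

\begin{thm}\label{T-worst}
Let $\nu^{\rm c}$ be the atomless part of $\nu$. For all $a,b>0$,
$$\max_C\big(\E^{a,b}_C(\mu,\nu)-\D^{a,b}_C(\mu,\nu)\big)=2a\min\{\|\mu\|,\|\nu^{\rm c}\|\},$$
where $C$ runs over all costs. In particular, if $\mu\ne0$, duality holds for every cost if and only if $\nu$ is purely atomic.
\end{thm}

\begin{proof}
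Let $t:=\min\{\|\mu\|,\|\nu^{\rm c}\|\}$. Let $Y_0$ be the countable set of atoms of $\nu$, and put $Y_1:=Y\setminus Y_0$.

Take a randomized plan $P$ with $P_1\le\mu$ and $P(C)<\infty$, and put $\tau:=\widehat P_2$. A thin subset of $X\times Y_0$ is countable and $P_1$ is atomless, so $P$ is $k$-diffuse for $k_{x,q}=q|_{Y_0}$. Lemma \ref{L-pure} gives a plan $\beta$ with
$$\beta_1=P_1,\qquad\int C(x,\beta_x)\,d\beta_1\le P(C)+\eps,\qquad|\beta_2-\tau|(Y_0)\le\eps.$$
As $\|\beta_2\|=\|\tau\|\le\|\mu\|$, we have $\beta_2(Y_1)\le\tau(Y_1)+\eps$, and
\begin{align*}
\|\nu-\beta_2\|&\le|\nu-\tau|(Y_0)+\nu(Y_1)+\tau(Y_1)+2\eps\\
&\le\|\nu-\tau\|+2\min\{\nu(Y_1),\tau(Y_1)\}+2\eps.
\end{align*}
So $\cR(\beta)\le\cR(P)+2at+(1+2a)\eps$. By Lemma \ref{L-relaxed}, the gap is at most $2at$.

For the converse we may assume $t>0$. Put $\bar\mu:=\mu/\|\mu\|$ and $\bar\nu:=\nu^{\rm c}/\|\nu^{\rm c}\|$. Identify $(X,\bar\mu)$ with $[0,1]$ and $(Y,\bar\nu)$ with $[0,1]^2$, both with Lebesgue measure, by Borel isomorphisms. The first coordinate becomes a Borel map $g:Y\to X$ that sends $\bar\nu$ to $\bar\mu$. By Fubini's theorem, every Borel set on which $g$ is injective is $\bar\nu$-null.

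Let $C$ be $0$ on $\{(g(y),\delta_y):y\in Y_1\}$ and $\infty$ elsewhere. The image of $t\bar\nu$ under $y\mapsto(g(y),\delta_y)$ is a randomized plan of zero transport cost, so
$$\D_C(\mu,\nu)\le a(\|\mu\|+\|\nu\|)-2at.$$
A plan $\beta$ of finite cost has $\beta_x=\delta_{T(x)}$ for a Borel map $T$, with $T(x)\in Y_1$ and $g(T(x))=x$ for $\beta_1$-a.e.\ $x$. Then $\beta_2$ is carried by $\{y\in Y_1:T(g(y))=y\}$, where $g$ is injective. Hence $\beta_2\perp\nu$, and
$$\cR(\beta)=a\|\mu-\beta_1\|+a\|\beta_2\|+a\|\nu\|\ge a(\|\mu\|+\|\nu\|).$$
The gap for this cost is therefore $2at$.
\end{proof}

We finish by showing that the penalization of the marginals is essential in Corollary \ref{C-classes} (2). The example is a form of the classical failure of Lyapunov's convexity theorem in infinite dimensions.

\begin{example}
Let $\mu$ and $\nu$ be the uniform probability measures on $X=[0,1]$ and $Y=[-1,1]$. Let $q_x^\pm$ have density $1\pm\operatorname{sgn}(y)\mathbf 1_{\{|y|\le x\}}$ with respect to $\nu$. Let $C$ be $0$ on the compact set $\{(x,q_x^\pm):x\in X\}$ and $\infty$ elsewhere. Since $\frac12(q_x^++q_x^-)=\nu$, Lemma \ref{L-relaxed} and Corollary \ref{C-classes} (2) give
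$$\E_C^{a,b}(\mu,\nu)=\D_C^{a,b}(\mu,\nu)=0\quad\text{for all }a,b>0.$$
Averaging the constraints at $q_x^+$ and $q_x^-$ shows that the dual value is still $0$ if all integrable potentials are allowed. However, a plan of finite cost with marginals exactly $\mu$ and $\nu$ would give a Borel function $s:[0,1]\to\{-1,1\}$ with $\int_y^1s(x)\,dx=0$ for a.e.\ $y\in[0,1]$. There is no such function, so the problem with exact marginals has value $\infty$.
\end{example}

\end{document}
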